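# Two Sharp Thresholds for Privacy Amplification in Sampling-Based Range Counting

Claude

*Autonomous unpublished manuscript*

***Abstract*—A sample sent to a data broker should estimate range counts accurately, and it should amplify the privacy of whatever the broker releases. This paper determines how far these goals are compatible. Consider samplers that keep each record, from an ordered domain of $n$ keys, with probability $p\le 1/2$, and that turn every pure $\epsilon$-differentially private mechanism into an $\epsilon'$-private one under insertion or deletion of a record. Let $\epsilon_1=\ln(1-p+pe^{\epsilon})$ be the classical amplification bound, and let $\epsilon_2=\ln(1-p+pe^{2\epsilon})-p\epsilon$. No such sampler exists for $\epsilon'<\epsilon_1$. For fixed $p,\epsilon,\epsilon'$, the optimal worst-case variance of a range count is $\Theta(n)$ if $\epsilon'=\epsilon_1$, $\Theta(\log^3 n)$ if $\epsilon_1<\epsilon'\le\epsilon_2$, and $\Theta(\log^2 n)$ if $\epsilon'>\epsilon_2$. The lower bounds allow arbitrary dependence among the sampled records.**

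***Index Terms*—Differential privacy, Range counting, Privacy amplification, Sampling**

## I. Introduction

Sensor networks often answer range counting queries from a sample, because collecting every record is expensive. Cai and He [1] use such a sample for two purposes in a market for private range counts. For accuracy, they attach to each sampled record its rank, which lowers the variance at a node from as much as $|D|(1-p)/p$ to $O(1/p^2)$. For privacy, they invoke the fact that an $\epsilon$-private mechanism run on a Bernoulli sample of rate $p$ is $\epsilon_1$-private, where

$$\epsilon_1=\ln(1-p+pe^{\epsilon}).$$

The two uses conflict, since ranks depend on records that were not sampled. Compare the datasets $\{2,\dots,n\}$ and $\{1,\dots,n\}$. A reported rank equals its key in the second and never in the first. Randomized response on the bit "some reported rank equals its key" is $\epsilon$-private in the broker's input, yet its privacy loss with respect to the dataset tends to $\epsilon$ as $pn$ grows. A particular perturbation may still admit a direct analysis, but the general amplification guarantee is lost.

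This raises a quantitative question. *If a sample must amplify every $\epsilon$-private mechanism to a given level $\epsilon'$, how accurate can its range counts be?*

The first difficulty is that lower bounds for private counting do not apply. A sample consists of real records and is not itself private. Once a private mechanism is applied to it, that mechanism's own noise already accounts for the known bounds. The second difficulty is that an accurate sample must be strongly dependent, and a mechanism may test this dependence on very unlikely outcomes.

The answer turns on a second constant,

$$\epsilon_2=\ln(1-p+pe^{2\epsilon})-p\epsilon .$$

Informally, when sample counts are tightly controlled, a new record enters the sample only by displacing another, and a mechanism can react to both events. For a domain of $n$ keys and fixed $p\le1/2$, $\epsilon$ and $\epsilon'$, we prove the following classification.

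| Amplified budget | Optimal worst-case variance |
|---|---|
| $\epsilon'<\epsilon_1$ | no sampler exists |
| $\epsilon'=\epsilon_1$ | exactly $n(1-p)/p$ |
| $\epsilon_1<\epsilon'\le\epsilon_2$ | $\Theta(\log^3 n)$ |
| $\epsilon'>\epsilon_2$ | $\Theta(\log^2 n)$ |

For example, $p=0.1$ and $\epsilon=1$ give $\epsilon_1\approx0.159$ and $\epsilon_2\approx0.394$. The contributions are as follows.

- Every sampler with $\epsilon'\le\epsilon_2$ has variance $\Omega(\log^3(pn)/p^2)$, including at the critical value itself (Theorem 4.4).
- Any fixed margin above $\epsilon_2$ permits variance $O(\log^2 n/p^2)$ (Theorem 3.4). The sampler uses Gaussian noise, although its guarantee is pure differential privacy. Its variance grows more slowly than the $\log^3 n$ needed to release all range counts under pure privacy [12].
- The remaining entries of the table are matched from both sides (Theorems 3.4, 4.1 and 4.5). In particular, only Bernoulli sampling attains $\epsilon_1$.

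Section II formulates the problem. Section III gives the samplers, and Section IV proves the lower bounds. Section V reviews related work, and Section VI concludes.

## II. Problem Formulation

### A. System Model

Each record has a distinct key in $[n]=\{1,\dots,n\}$, such as its reading followed by an identifier. A dataset is a set $D\subseteq[n]$, and a range is an interval $I\subseteq[n]$. Thus $n$ is the size of the public key domain. A node sends a sample of its dataset to the broker. Throughout, $0<p\le1/2$ and $\epsilon>0$.

*Definition 2.1:* **Sampler.** A $p$-sampler $\mathcal S$ maps each $D$ to a random subset $\mathcal S(D)\subseteq D$ that contains each $x\in D$ with probability exactly $p$. The estimate $\hat\gamma(I)=|\mathcal S(D)\cap I|/p$ of $|D\cap I|$ is then unbiased. Its worst-case variance is

$$V(\mathcal S)=\max_{D,I}\mathbf{Var}[\hat\gamma(I)].$$

### B. Adversary Model

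The broker runs a private mechanism $M$ on the sample. A customer sees $M(\mathcal S(D))$ and may know all of $D$ except the presence of one record. The sample and the sampler's coins are hidden from the customer. Since one sample serves queries that arrive later, the sampler must work for every $M$.

### C. Differential Privacy

Two sets are *neighbors* if they differ by inserting or deleting one key. A mechanism $M$ on subsets of $[n]$ is $\epsilon$-DP [17] if $\Pr[M(S)\in O]\le e^\epsilon\Pr[M(S')\in O]$ for all neighbors $S,S'$ and all events $O$.

*Definition 2.2:* **Amplification.** A sampler is $(\epsilon,\epsilon')$-amplifying if $M\circ\mathcal S$ is $\epsilon'$-DP for every $\epsilon$-DP mechanism $M$.

Bernoulli sampling, which keeps records independently, is $(\epsilon,\epsilon_1)$-amplifying [2]–[4].

Call $F:2^{[n]}\to(0,\infty)$ *$\epsilon$-smooth* if $\ln F$ differs by at most $\epsilon$ on neighbors.

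*Lemma 2.3:* $\mathcal S$ is $(\epsilon,\epsilon')$-amplifying if and only if $\mathbf E F(\mathcal S(D'))\le e^{\epsilon'}\mathbf E F(\mathcal S(D))$ for all neighbors $D,D'$ and all $\epsilon$-smooth $F$.

*Proof.* If $M$ is $\epsilon$-DP, then $S\mapsto\Pr[M(S)\in O]$ is $\epsilon$-smooth or identically zero. Conversely, given $F$, choose $c>0$ with $c\max F\le1-e^{-\epsilon}$. The mechanism that outputs 1 with probability $cF(S)$, and 0 otherwise, is $\epsilon$-DP. □

Both thresholds are values of the function

$$\psi(s)=(1-p)e^{-ps}+pe^{\epsilon+(1-p)s}.$$

Since $\psi'(s)=p(1-p)e^{-ps}(e^{\epsilon+s}-1)$, this function increases on $[-\epsilon,\infty)$. Its values at $-\epsilon,0,\epsilon$ are $e^{p\epsilon},e^{\epsilon_1},e^{\epsilon_2}$. Hence $p\epsilon<\epsilon_1<\epsilon_2$.

### D. Problem Definition

**Input:** the domain size $n$, the rate $p$, and the budgets $\epsilon,\epsilon'$.

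**Output:** an $(\epsilon,\epsilon')$-amplifying $p$-sampler that minimizes $V(\mathcal S)$.

Unless stated otherwise, constants in $O(\cdot)$ and $\Omega(\cdot)$ below depend only on $\epsilon$.

## III. Amplifying Samplers for Range Counting

Section III-A defines a sampler and bounds its error. Section III-B proves amplification, and Section III-C makes the inclusion probabilities exact. We assume $n\ge1/p$.

### A. Sampling with Noisy Feedback

The sampler scans the records in order and tilts each coin slightly against the error accumulated so far. It observes that error only through binary tree noise [8], [9].

Let $h=\lceil\log_2n\rceil+1$ and $0<\lambda\le1/2$. Give each dyadic interval $I\subseteq[2^{h-1}]$ an independent centered variable $Y_I$. In the *Laplace version*, $Y_I$ is Laplace with scale $h/\lambda$. In the *Gaussian version*, it is normal with variance $h/\lambda^2$.

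Let $G_x$ be the sum of $Y_I$ over the dyadic decomposition of $[1,x-1]$, and put $\sigma^2=\max_x\mathbf{Var}[G_x]$. Then $\sigma^2\le2h^3/\lambda^2$ in the Laplace version and $\sigma^2\le h^2/\lambda^2$ in the Gaussian version.

**The FeedbackSampling Algorithm.** Let $R=C_1h^2/\lambda$, where $C_1$ is a large absolute constant. Let $\mathrm{clip}$ denote truncation to $[-1,1]$. Draw independent uniform variables $U_x\in[0,1]$ and set $Z_0=0$. For the records $x_1<x_2<\cdots$ of $D$, keep $x_j$ if

$$U_{x_j}\le\pi_j:=p\Big(1-\lambda\,\mathrm{clip}\frac{Z_{j-1}+G_{x_j}}R\Big),$$

and set $Z_j=Z_{j-1}+\mathbf 1[x_j\text{ is kept}]-p$.

*Lemma 3.1:* For every $D$ and $j$,

$$\mathbf E Z_j^2=O(\sigma^2+h^2/\lambda^2),\qquad|\mathbf E\pi_j-p|\le2\lambda pn^{-5}.$$

*Proof.* Put $\kappa=p\lambda/R$ and $\Delta_j=\mathbf 1[x_j\text{ is kept}]-\pi_j$. Given $G$, the $\Delta_j$ are martingale differences, bounded by 1, with conditional variances at most $3p/2$. Define

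$$N_j=\sum_{l\le j}(1-\kappa)^{j-l}\Delta_l,\qquad \tilde Z_j=N_j-\kappa\sum_{l\le j}(1-\kappa)^{j-l}G_{x_l}.$$

The summands of $N_j$ have total conditional variance at most $w=3p/(2\kappa)=3R/(2\lambda)$. The weights on the $G_{x_l}$ sum to at most 1. Therefore $\mathbf E\tilde Z_j=0$ and $\mathbf E\tilde Z_j^2\le w+\sigma^2$.

Freedman's inequality [16] gives

$$\Pr[|N_j|>R/3]\le2\exp\Big(-\frac{(R/3)^2}{2w+2R/9}\Big)\le2e^{-C_1h^2/28}.$$

A Chernoff bound shows that $\Pr[|G_x|>R/3]$ is at most $2(4/3)^he^{-C_1h/6}$ in the Laplace version and $2e^{-C_1^2h^2/18}$ in the Gaussian version. Let $\mathcal E$ be the event that all $|N_j|$ and $|G_x|$ are at most $R/3$. For large $C_1$, we have $\Pr[\mathcal E^c]\le n^{-10}$.

On $\mathcal E$, each $W_j=(\tilde Z_{j-1}+G_{x_j})/R$ lies in $[-1,1]$. By induction, clipping never acts and $Z_j=\tilde Z_j$, because both sequences obey $z_j=(1-\kappa)z_{j-1}-\kappa G_{x_j}+\Delta_j$. Since $|Z_j|\le n$, we get $\mathbf EZ_j^2\le w+\sigma^2+1$.

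Finally, $\mathbf EW_j=0$, and $\mathbf EW_j^2\le1$ for large $C_1$. On $\mathcal E$ we have $\pi_j-p=-p\lambda W_j$. By Cauchy–Schwarz,

$$|\mathbf E\pi_j-p|\le p\lambda\,\mathbf E[(1+|W_j|)\mathbf 1_{\mathcal E^c}]\le2p\lambda n^{-5}.\qquad\square$$

### B. Privacy Amplification

Fix $D$ and $x\notin D$. Let $S_t$ be the output on $D$ when $t$ is added to $G_y$ for every $y>x$, with the same uniform variables for all $t$. This modification amounts to adding $t$ to the $h$ variables $Y_I$ with $x\in I$.

*Lemma 3.2:* For every real $t$, the samples $S_t$ and $S_{t+1}$ differ in at most one record.

*Proof.* The runs agree before $x$. After $x$, and until they first disagree, the quantity $Z_{j-1}+G_{x_j}$ is larger by exactly 1 in the second run. The keeping probability is nonincreasing in this quantity. So at the first disagreement, the first run keeps the record and the second does not. The two quantities are equal from then on, and all later decisions agree. □

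The next lemma uses this coupling to control the unbounded likelihood ratio of the Gaussian noise.

*Lemma 3.3:* Let $\lambda$ be at most a sufficiently small constant depending on $\epsilon$. The Laplace version is $(\epsilon,\epsilon_1+O(\lambda p))$-amplifying. The Gaussian version is $(\epsilon,\epsilon_2+O(\lambda p))$-amplifying.

*Proof.* Fix an $\epsilon$-smooth $F$ and put $u(t)=\mathbf EF(S_t)$. Let $Q$ be the expectation of $F$ on input $D\cup\{x\}$, divided by $u(0)$.

On that input, the output is $S_{-p}$ if $x$ is dropped and $S_{1-p}\cup\{x\}$ if $x$ is kept. Given all randomness except $U_x$, the probability of keeping $x$ lies in $[p-\lambda p,p+\lambda p]$. We will see that $u(t)=O(u(0))$ for $|t|\le1$ in both versions. It follows that

$$Q\le(1-p)\frac{u(-p)}{u(0)}+pe^{\epsilon}\frac{u(1-p)}{u(0)}+O(\lambda p),\tag1$$

$$Q\ge(1-p)\frac{u(-p)}{u(0)}+pe^{-\epsilon}\frac{u(1-p)}{u(0)}-O(\lambda p).\tag2$$

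**Part 1: Laplace noise.** Shifting $h$ of the variables by $t$ changes their joint density by a factor of at most $e^{\lambda|t|}$. Hence $|\ln(u(t)/u(0))|\le\lambda|t|$. Now (1) gives $Q\le e^{\epsilon_1}+O(\lambda p)$, and (2) gives

$$Q\ge1-p+pe^{-\epsilon}-O(\lambda p)\ge e^{-p\epsilon}-O(\lambda p).$$

**Part 2: Gaussian noise.** Let $a$ be the average of the $h$ variables $Y_I$ with $x\in I$. It is normal with variance $\lambda^{-2}$. It is independent of their deviations from $a$ and of all other randomness. Let $\phi(a)$ be the expectation of $F(S_0)$ over everything except $a$. Then $u(t)=\mathbf E\phi(a+t)$, and Lemma 3.2 gives $\phi(a\pm1)\le e^\epsilon\phi(a)$.

Let $\Pr^*$ and $\mathbf E^*$ refer to the density proportional to $\omega(a)=\phi(a)e^{-\lambda^2a^2/2}$, and put $s=\lambda^2a$. A change of variables gives

$$u(t)/u(0)=\mathbf E^*e^{ts-\lambda^2t^2/2}.\tag3$$

For $a\ge\epsilon/\lambda^2$ and every integer $j\ge0$,

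$$\omega(a+j)\le\omega(a)e^{\epsilon j-\lambda^2aj-\lambda^2j^2/2}\le\omega(a)e^{-\lambda^2j^2/2}.$$

The mirror inequality holds for $a\le-\epsilon/\lambda^2$. Integrating both shows that $\rho=\max(|s|-\epsilon,0)$ satisfies $\Pr^*[\rho>\lambda^2j]\le e^{-\lambda^2j^2/2}$. Taking $j=\lceil r/\lambda\rceil$ yields

$$\Pr\nolimits^*[\rho>\lambda(r+1)]\le e^{-r^2/2}\qquad(r\ge0).$$

Thus $\mathbf E^*e^\rho=O(1)$ and $\mathbf E^*[\rho e^\rho]=O(\lambda)$. In particular, (3) is $O(1)$ for $|t|\le1$.

We have $\psi\le e^{\epsilon_2}$ on $[-\epsilon,\epsilon]$, and $|\psi'(s)|\le2pe^{\epsilon+|s|}$ everywhere. Hence $\psi(s)\le e^{\epsilon_2}+2pe^{2\epsilon}\rho e^\rho$. By (1) and (3),

$$Q\le\mathbf E^*\psi(s)+O(\lambda p)\le e^{\epsilon_2}+O(\lambda p).$$

For the other direction, substitute (3) into (2) and apply the weighted AM–GM inequality inside $\mathbf E^*$. The terms in $s$ cancel, leaving

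$$Q\ge e^{-p\epsilon-\lambda^2p(1-p)/2}-O(\lambda p).$$

In both parts, take logarithms, use $p\epsilon<\epsilon_1<\epsilon_2$, and apply Lemma 2.3. □

### C. Exact Inclusion Probabilities

*Theorem 3.4:* For all $\epsilon,\eta>0$ there is $C=C(\epsilon,\eta)$ such that, whenever $1/n\le p\le1/2$, there exist:

1. an $(\epsilon,\epsilon_1+\eta p)$-amplifying $p$-sampler with $V\le C\ln^3n/p^2$;
2. an $(\epsilon,\epsilon_2+\eta p)$-amplifying $p$-sampler with $V\le C\ln^2n/p^2$.

*Proof.* Let $p+b_x$ be the probability that FeedbackSampling keeps $x$ on input $D$. With probability $1-1/n$, run that algorithm. With probability $1/n$, instead keep each $x\in D$ independently with probability $p-(n-1)b_x$. Every inclusion probability is now exactly $p$.

By Lemma 3.1, $|(n-1)b_x|\le2\lambda pn^{-4}$. In the second branch, the log-probability of any sample therefore differs from its Bernoulli value by at most $4\lambda n^{-3}\le\lambda p$. That branch is thus $(\epsilon,\epsilon_1+2\lambda p)$-amplifying. The mixing weights do not depend on $D$, so the mixture satisfies the bounds of Lemma 3.3. Choose $\lambda$ small in terms of $\epsilon$ and $\eta$.

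In the first branch, the error of $|\mathcal S(D)\cap I|$ is a difference of two values $Z_j$, and Lemma 3.1 bounds its second moment. In the second branch that moment is $O(n)$, which contributes $O(1)$ to the mixture. Dividing by $p^2$ gives both variance bounds. □

We do not claim that the $b_x$ can be computed efficiently. Without this correction, the algorithm makes one pass over the sorted data, has the same privacy and mean squared error bounds, and has relative bias at most $n^{-5}$.

Following [1], an estimate is an *$(\alpha,\delta)$-range counting* if its error is at most $\alpha|D|$ with probability at least $\delta$.

*Corollary 3.5:* Suppose $k$ nodes hold disjoint parts of $D$ and independently run the second sampler of Theorem 3.4 at a public rate $p\in[1/n,1/2]$. Every $\epsilon$-DP mechanism on the pooled sample is then $(\epsilon_2+\eta p)$-DP. Before perturbation, the pooled estimate is an $(\alpha,\delta)$-range counting if

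$$p\ge\frac{\sqrt{Ck}\,\ln n}{\alpha|D|\sqrt{1-\delta}}.$$

*Proof.* For privacy, condition on the samples of the unaffected nodes. For accuracy, add the $k$ variances and apply Chebyshev's inequality. □

This rate exceeds that of [1, Theorem 3.3] by a factor of order $\log n$, and no ranks are transmitted.

## IV. Lower Bounds

### A. The First Threshold

*Theorem 4.1:* No $p$-sampler is $(\epsilon,\epsilon')$-amplifying with $\epsilon'<\epsilon_1$. The only $(\epsilon,\epsilon_1)$-amplifying $p$-sampler is Bernoulli sampling, which has $V=n(1-p)/p$.

*Proof.* Let $A\subseteq D$, $x\notin D$ and $D'=D\cup\{x\}$. For small $|\theta|$, the function

$$F_\theta(S)=e^{\epsilon\mathbf 1[x\in S]}\big(1+\theta\,\mathbf 1[A\subseteq S]\big)$$

is $\epsilon$-smooth. At $\theta=0$ its expectation is $e^{\epsilon_1}$ on $D'$ and 1 on $D$. Hence $\epsilon'\ge\epsilon_1$.

If $\epsilon'=\epsilon_1$, the inequality of Lemma 2.3 is affine in $\theta$, holds for both signs of $\theta$, and is tight at 0. The coefficients of $\theta$ must therefore agree. Writing $P_D(A)=\Pr[A\subseteq\mathcal S(D)]$, this says

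$$P_{D'}(A)+(e^\epsilon-1)P_{D'}(A\cup\{x\})=\big(1+p(e^\epsilon-1)\big)P_D(A).$$

Induction on $|A|$ gives $P_D(A)=p^{|A|}$ for all $A\subseteq D$, which characterizes Bernoulli sampling. □

### B. Statistics Along a Random Path

Fix an $(\epsilon,\epsilon')$-amplifying $p$-sampler and put $v=p^2V(\mathcal S)$. Assume $pn$ is large. In the rest of this section,

$$h=\lfloor\tfrac12\log_5(pn)\rfloor,\qquad B=\lfloor n/5^h\rfloor,$$

so that $pB\ge5^h-1\ge4^h$.

Split $[0,1)$ recursively into five equal parts, down to depth $h$. Place the first $5^hB$ keys in increasing order, with $B$ keys in the interior of each leaf.

For an internal node $u$, let $\xi_u$ be the continuous function that vanishes outside $u$ and is linear on each child, as follows. It rises from 0 to 1 on child 0 and equals 1 on child 1. It falls to $-1$ on child 2, equals $-1$ on child 3, and returns to 0 on child 4. Set $\xi_u=0$ on unused keys.

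A leaf $i$ has digits $i_1,\dots,i_h\in\{0,\dots,4\}$. Call level $a$ *active* if $i_a\in\{1,3\}$. Let $u$ be the ancestor of $i$ at depth $a-1$. For $z\in\mathbb R^n$, define

$$T_a(z)=\begin{cases}\ \ \,\sum_xz_x\xi_u(x),&i_a=1,\\-\sum_xz_x\xi_u(x),&i_a=3,\\ \ \ \,0,&\text{otherwise.}\end{cases}$$

Draw a dataset $D$ by choosing, independently in each leaf, a uniform size in $\{0,\dots,B\}$ and then a uniform subset of that size. Put $S=\mathcal S(D)$ and $Z=p\mathbf 1_D-\mathbf 1_S$. Choose a uniform leaf $i$ independently of $(D,S)$, and let $L$ be the number of records of $D$ in it.

*Lemma 4.2:* The statistics $T_a$ have the following properties.

1. Adding to $z$ a vector supported in leaf $i$, with coordinate sum $s$, adds $s$ to every active $T_a$.
2. Changing one coordinate of $z$ by $\pm1$ changes each $T_a$ by at most 1. There is a level $a_0$ such that the active statistics before $a_0$ change by that same $\pm1$, and those after $a_0$ do not change.
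3. For fixed $z$, the $T_a(z)$ are martingale differences with respect to the digits of $i$. Given the earlier digits, each of the events $\{a\text{ active},\,T_a\ge0\}$ and $\{a\text{ active},\,T_a\le0\}$ has probability at least $1/5$.
4. $\mathbf E\sum_aT_a(Z)^2\le30v$.

*Proof.* A key has coefficient 1 in each active statistic before its path separates from that of $i$. Its coefficient lies in $[-1,1]$ at the separating level and is 0 afterwards. This proves 1) and 2). Digits 1 and 3 give opposite values of $T_a$, which proves 3).

For 4), let $f(y)=\sum_{x\le y}Z_x$, so that $\mathbf Ef(y)^2\le v$. Summation by parts gives $\sum_xZ_x\xi_u(x)=-\int f\xi_u'$. On the children of $u$, the derivative $\xi_u'$ takes the values $(5/|u|)(1,0,-2,0,1)$. These derivatives have mean zero and are constant on children, so they are mutually orthogonal. Their squared norms are $30/|u|$. The path visits $u$ with probability $|u|$, so Bessel's inequality gives

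$$\mathbf E_i\sum_aT_a(Z)^2\le\sum_u|u|\Big(\int f\xi_u'\Big)^2\le30\int_0^1f^2.$$

Now average over $(D,S)$. □

The next lemma expresses amplification in terms of $Z$. Fix an integer $1\le m\le B$. When $L\ge m$, let $X$ be a uniform $m$-subset of the records of $D$ in leaf $i$, drawn without reference to $S$. Put $J=|S\cap X|$.

*Lemma 4.3:* For each leaf $i$, let $\Phi_i:\mathbb R^n\to[0,\infty)$ change by a factor of at most $e^\epsilon$ whenever one coordinate changes by $\pm1$. Then

$$\mathbf E\big[\mathbf 1_{L\ge m}\,\Phi_i(Z-p\mathbf 1_X)\big]\le e^{m\epsilon'}\mathbf E\Phi_i(Z),\tag4$$

$$\mathbf E\big[\mathbf 1_{L\ge m}\,e^{\epsilon J}\Phi_i(Z-p\mathbf 1_X+\mathbf 1_{S\cap X})\big]\le e^{m\epsilon'}\mathbf E\Phi_i(Z).\tag5$$

*Proof.* Condition on $i$, $X$ and $D_0=D\setminus X$. Each of the functions

$$S\mapsto\Phi_i(p\mathbf 1_{D_0}-\mathbf 1_S),\qquad S\mapsto e^{\epsilon|S\cap X|}\Phi_i(p\mathbf 1_{D_0}-\mathbf 1_{S\setminus X})$$

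is $\epsilon$-smooth or zero. They are the integrands of (4) and (5). Applying Lemma 2.3 $m$ times bounds each conditional expectation by $e^{m\epsilon'}\mathbf E\Phi_i(p\mathbf 1_{D_0}-\mathbf 1_{\mathcal S(D_0)})$.

If $D_0$ has $l\le B-m$ records in leaf $i$, that leaf contributes the factor

$$\frac1{(B+1)\binom B{l+m}\binom{l+m}m}=\frac1{(B+1)\binom Bl\binom{B-l}m}$$

to the probability of $(D_0,X)$ given $i$. Summing this probability over the $\binom{B-l}m$ choices of $X$ gives $\Pr[D=D_0]$. Summing over $D_0$ and averaging over $i$ proves both inequalities. □

### C. The Second Threshold

We construct a test function that nearly attains equality in (5) at $\epsilon'=\epsilon_2$, and that gains an extra amount when no record of $X$ is sampled.

*Theorem 4.4:* For every $\epsilon>0$ there are $c_0,m_0>0$ such that, if $pn\ge m_0$, every $(\epsilon,\epsilon_2)$-amplifying $p$-sampler has $V\ge c_0\ln^3(pn)/p^2$.

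*Proof.* Put

$$\Lambda=\frac h{200\epsilon},\qquad\tau=ch,\qquad m=\lceil2\tau/p\rceil,\qquad r=\lceil h/10\rceil .$$

The constant $0<c\le1/(800\epsilon)$ is chosen at the end, and implied constants do not depend on it. For large $h$ we have $2\tau\le pm\le3\tau$ and $4\tau\le\Lambda$. It suffices to derive a contradiction from $v\le h\tau^2/1200$.

**Part 1: The test function.** Call $i$ *good* if it has at least $r$ active levels. For good $i$, let $T^-$ be the $r$-th smallest active statistic and $T^+$ the $r$-th largest. Define

$$\Phi_i(z)=\exp\Big(\epsilon\min\big\{\max(T^+(z),0),\ T^-(z)+4\tau,\ 2\Lambda\big\}\Big).$$

Set $\Phi_i=0$ on the other leaves. Order statistics are 1-Lipschitz in the maximum norm, so Lemma 4.2(2) shows that Lemma 4.3 applies.

Call $(i,Z)$ *centered* if $i$ is good and $T^-(Z)\le0\le T^+(Z)$. By Lemma 4.2(3), the number of nonnegative active statistics stochastically dominates $\mathrm{Bin}(h,1/5)$, and so does the number of nonpositive ones. By Hoeffding's inequality, centering fails with probability at most $2e^{-h/50}$.

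Let $g=\Phi_i(Z)\mathbf 1[\text{centered}]$ and $\mu=\mathbf Eg$. Since $\Phi_i\le e^{h/100}$,

$$\mathbf E\Phi_i(Z)\le\mu+2e^{-h/100}.\tag6$$

Write $\Phi^{(s)}$ for the value of $\Phi_i(Z)$ after $s$ is added to every active statistic. On centered pairs, $g=\exp(\epsilon\min\{T^+,T^-+4\tau\})\le e^{4\epsilon\tau}$. As $4\tau+\Lambda\le2\Lambda$, we always have

$$\Phi^{(s)}\ge e^{\epsilon s}g\qquad(s\le\Lambda).\tag7$$

**Part 2: The extra gain.** Call $(i,Z)$ *typical* if $i$ is good and $\sum_aT_a(Z)^2<r\tau^2$. By Lemma 4.2(4) and Markov's inequality, the second condition fails with probability at most $1/4$. So typical pairs have probability at least $1/2$ for large $h$.

A typical pair has $T^+\le\tau$ and $T^-\ge-\tau$. The latter gives $T^--pm+4\tau\ge0$, and so $\Phi^{(-pm)}\ge1$. The former gives $e^{-\epsilon pm}g\le e^{-\epsilon\tau}\le1/2$. Together with (7), this shows

$$\Phi^{(-pm)}\ge e^{-\epsilon pm}g+\tfrac12\mathbf 1[\text{typical}].\tag8$$

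**Part 3: The law of $J$.** Let $y$ be the number of sampled records in leaf $i$. Call $(i,D,S)$ *regular* if $L\ge2^{-h}B$ and $|y-pL|\le2^{h/2}$. Regularity fails with probability at most $(2+v)2^{-h}=e^{-\Omega(h)}$. It implies $pL\ge2^h$, and hence $L\ge2m$.

Given a regular triple, $J$ is hypergeometric. For $j\le\min(\Lambda,m)$,

$$\Pr[J=j\mid i,D,S]=\binom mj\prod_{l=0}^{j-1}\frac{y-l}{L-l}\prod_{l=0}^{m-j-1}\frac{L-y-l}{L-j-l}.$$

The first product has $O(h)$ factors, each at least $p(1-O(2^{-h/2}))$. The second has $O(h/p)$ factors, each at least $1-y/(L-m)\ge(1-p)(1-O(p2^{-h/2}))$. With $\beta_j=\binom mjp^j(1-p)^{m-j}$, it follows that

$$\Pr[J=j\mid i,D,S]\ge(1-e^{-\Omega(h)})\beta_j\qquad(j\le\Lambda).\tag9$$

**Part 4: The contradiction.** By Lemma 4.2(1), the left side of (5) is $\mathbf E[\mathbf 1_{L\ge m}e^{\epsilon J}\Phi^{(J-pm)}]$. By (7)–(9), it is at least

$$(1-e^{-\Omega(h)})\,\mathbf E\Big[\mathbf 1[\text{regular}]\Big(g\sum_{j\le\Lambda}\beta_je^{2\epsilon j-\epsilon pm}+\frac{\beta_0}2\mathbf 1[\text{typical}]\Big)\Big].$$

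The sum over all $j$ is exactly

$$(1-p+pe^{2\epsilon})^me^{-\epsilon pm}=e^{m\epsilon_2}=e^{O(\tau)}.$$

The terms with $j>\Lambda$ total at most $e^{-\Lambda}\sum_j\beta_je^{(2\epsilon+1)j}\le e^{O(\tau)-\Lambda}$. Also $\beta_0\ge e^{-2pm}\ge e^{-6\tau}$ and $g\le e^{O(\tau)}$. Hence the left side of (5) is at least

$$e^{m\epsilon_2}\mu+\tfrac14e^{-6\tau}-e^{O(\tau)-\Omega(h)}.$$

By (6), the right side is at most $e^{m\epsilon_2}\mu+e^{O(\tau)-\Omega(h)}$. The main terms cancel, leaving $e^{-6ch}\le e^{O(ch)-\Omega(h)}$. This is false when $c$ is small in terms of $\epsilon$ and $h$ is large. □

### D. Larger Budgets

No further fixed increase of the budget improves the order $\log^2n$.

*Theorem 4.5:* For all $\epsilon,K>0$ there are $c_0,m_0>0$ such that, if $pn\ge m_0$, every $(\epsilon,Kp)$-amplifying $p$-sampler has $V\ge c_0\ln^2(pn)/p^2$.

*Proof.* Take $m=\lfloor1/(2p)\rfloor$, so that $1/4<pm\le1/2$. Fix an integer $A$ with $e^{\epsilon A}\ge2e^{K/2}$. Form $A$ disjoint bands, each of $\ell=\lfloor h/A\rfloor$ consecutive levels. Call $i$ *rich* if every band has at least $\ell/5$ active levels. This has probability $1-o(1)$ as $h\to\infty$.

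For rich $i$, let $\bar T_b$ be the average of the active statistics in band $b$, and define

$$\Phi_i(z)=\exp\big(\epsilon\cdot\#\{b:\mathrm{dist}(\bar T_b(z),\mathbb Z)>1/8\}\big).$$

Set $\Phi_i=1$ otherwise. By Lemma 4.2(2), a unit change of one coordinate shifts all but at most one $\bar T_b$ by an integer. So Lemma 4.3 applies.

Let $1-q$ be the probability that $i$ is rich and every $|\bar T_b(Z)|<1/8$. On this event, $\Phi_i(Z)=1$. If also $L\ge m$, then every $\bar T_b(Z-p\mathbf 1_X)$ lies in $(-5/8,-1/8)$, so $\Phi_i(Z-p\mathbf 1_X)=e^{\epsilon A}$. Since $\Pr[L<m]=o(1)$, inequality (4) gives

$$e^{\epsilon A}(1-q-o(1))\le e^{K/2}(1+qe^{\epsilon A}).$$

Thus $q(1+e^{K/2})\ge1/2-o(1)$.

On a rich leaf, $|\bar T_b|\ge1/8$ forces the sum of the statistics in band $b$ to have magnitude at least $\ell/40$. By Lemma 4.2(3) and (4), the second moments of the band sums total at most $30v$. Therefore $q\le48000\,v/\ell^2+o(1)$. The two bounds on $q$ show that $v/h^2$ is bounded below by a positive constant depending on $\epsilon$ and $K$. □

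For fixed $p,\epsilon,\epsilon'$, apply Theorem 3.4 with $\eta=(\epsilon'-\epsilon_1)/p$ or $\eta=(\epsilon'-\epsilon_2)/p$, and Theorem 4.5 with $K=\epsilon'/p$. Together with Theorems 4.1 and 4.4, this proves the table in Section I.

## V. Literature Review

**Sampling for Range Counting.** Huang et al. [5] use rank-annotated samples for quantiles in sensor networks. Cai and He [1] combine such samples with perturbation and pricing, and that combination prompted our question. Correcting imbalance with a biased coin goes back to Efron [13]. It also underlies online thinning [14] and the self-balancing walk [15]. FeedbackSampling borrows this idea. Those three works do not study privacy amplification.

**Amplification by Sampling.** The bound $\epsilon_1$ and its tightness for Bernoulli sampling come from [2]–[4]. The closest work on dependent designs is that of Bun et al. [6], surveyed in [7]. They show that data-dependent designs can lose amplification, and that proportional stratified sampling retains it under randomized rounding. Dong and Özgür [18] balance each record's participation across training iterations, which differs from balancing counts across records. These works do not determine the best range-counting variance at a given amplified budget.

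**Private Prefix Sums.** The tree noise of Section III is due to Dwork et al. [8] and Chan et al. [9]. Henzinger et al. [10] obtain mean squared error of order $\log^2n$ under approximate privacy. Bairaktari, Dahl and Larsen [11] and Harrison and Leeman [12] prove that tree mechanisms are optimal in maximum error. The latter also prove that mean squared error of order $\log^3n$ is necessary under pure privacy.

Section IV shares with [11], [12] the device of hiding a group of insertions at a leaf and examining the path to that leaf. Their theorems require a private output and so do not apply to samples. Indeed, Theorem 3.4 shows that the $\log^3n$ bound fails for amplifying samplers above $\epsilon_2$. The additional ingredients here are the order-statistic test, which locates this threshold exactly, and the analysis of Gaussian noise under $\epsilon$-smooth reweighting.

## VI. Conclusion

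For every fixed rate $p\le1/2$ and every fixed pair of pure privacy budgets, we determined how the optimal range-counting variance of an amplifying sampler grows with the key domain. It is linear at the classical bound $\epsilon_1$, of order $\log^3n$ above $\epsilon_1$ up to and including $\epsilon_2$, and of order $\log^2n$ beyond. In particular, no sampler with a fixed amplified budget matches the domain-independent variance of rank-based estimation. The results are asymptotic, and we have neither optimized the constants nor evaluated the samplers experimentally. The optimal variance when $\epsilon'$ approaches a threshold from above as $n$ grows remains open.
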